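# Tight learning complexity of the preconditioned conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate gradient (CG) method computes its step sizes and conjugate parameters from the instance, so what remains to be learned from data is its preconditioner. We determine how many sampled linear systems in $\mathbb R^N$ this takes. For every sparsity pattern with $d$ parameters, and for every linear family with $d\ge N\ln^{17}N$ parameters, the answer is $d$ up to polylogarithmic factors. This holds for both the number of iterations and the primal integral.

The main result is the lower bound. There are distributions with condition number at most $\kappa$ and Gaussian right-hand sides on which one preconditioner of the family reaches constant accuracy in $O(\log N\log^2\kappa)$ iterations. Yet any solver learned from $d/(100\kappa^2)$ samples needs $\Omega(\sqrt\kappa)$ matrix-vector products, which CG attains with no data at all.

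In contrast, $O(N)$ samples suffice for the primal integral of gradient descent (GD), with or without a constant conjugate parameter. For dense preconditioners, CG is therefore quadratically harder to learn than GD.

## 1 Introduction

Gradient descent and conjugate gradient are the standard iterative methods for minimizing a convex quadratic, or equivalently for solving a positive definite linear system. GD moves along the negative gradient with a prescribed step size. CG (Hestenes and Stiefel 1952) adds a multiple of the previous direction and recomputes both coefficients at every iteration. On large problems the gradient is first multiplied by a preconditioner, which largely decides the running time. When many related systems must be solved, the preconditioner can be fitted to past instances (Li et al. 2023; Häusner et al. 2023).

The statistical theory of such tuning begins with Gupta and Roughgarden (2017). They showed that $\tilde O(H^3/\epsilon^2)$ instances suffice to learn the step size of GD, where $H$ bounds the number of iterations. Jiao, Liu and Chen (2024) replaced the iteration count by a cumulative cost modelled on the primal integral of Berthold (2013). They obtained $\tilde O(H^4/\epsilon^2)$ samples for a version of CG, and named lower bounds and scalability as open directions. Their version keeps both coefficients constant, so it is the heavy-ball recursion of Polyak (1964).

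For solvers with many parameters, the general upper bounds count parameters. Bartlett, Indyk and Wagner (2022) bound the pseudo-dimension of a learned multigrid method by the number of parameters times the number of iterations, up to a logarithm. Sharma (2025) treats step size schedules and momentum. Sharma (2026) proves capacity lower bounds for GD on piecewise quadratic, possibly discontinuous objectives. Khodak et al. (2024) tune one parameter of a CG preconditioner against an upper bound on its cost. They describe the tuning of many parameters of preconditioned CG as an eventual aim of this line of work.

*We ask how many samples are needed to compete with the actual performance of CG under its best preconditioner.* Counting parameters need not give the right answer. A single sampled matrix already contains as many numbers as a dense preconditioner, and for GD we show that the count is quadratically too large. For CG we show that it is right. To our knowledge, no lower bound was known for this problem.

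Our contributions are the following. Here $N$ is the dimension and $d$ is the number of parameters.

1. We prove that about $d$ samples are necessary for CG (Theorem 3). With $d/(100\kappa^2)$ samples, a learned solver cannot improve on the classical $\sqrt\kappa$ iterations by more than a constant factor, although the best preconditioner needs only $O(\log N\log^2\kappa)$. The bound holds at constant accuracy, for random right-hand sides, and even if the learner may output an arbitrary matrix-vector algorithm.
2. We prove that $O(d\log N)$ samples are sufficient, whatever the condition number or the number of iterations (Theorem 4). The learning complexity is thus $\tilde\Theta(d)$ for all sparsity patterns and all large linear families (Corollary 1).
3. We separate CG from GD and from its constant-coefficient version. Under the primal integral, these need only $O(N)$ samples for every linear family (Theorem 2).

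Section 2 sets up the model. Section 3 treats GD, Section 4 treats CG, and Section 5 concludes. The proofs are in the appendix.

## 2 Background of learning complexity

We use the framework of Gupta and Roughgarden (2017), in exact arithmetic. It has four components.

- **Instances.** An instance $x=(A,b)$ has an $N\times N$ matrix $A\succ0$ and a vector $b\ne0$. The task is to minimize $f(z)=\frac12z^\top Az-b^\top z$ from $z_0=0$. We write $z^*=A^{-1}b$ and $\|v\|_A^2=v^\top Av$.
- **Distribution.** Instances are drawn independently from an unknown distribution $\mathcal D$. The learner sees its samples in full.
- **Algorithms.** A *family* $\mathcal P$ is a $d$-dimensional linear space of symmetric matrices containing $I$. The algorithm set $\mathcal A$ consists of GD, or of CG, with the positive definite elements of $\mathcal P$ as preconditioners.
- **Cost.** The cost is computed from the relative gaps
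$$\Gamma_j=\frac{f(z_j)-f(z^*)}{f(z_0)-f(z^*)}=\frac{\|z_j-z^*\|_A^2}{\|z^*\|_A^2}.$$
The *primal integral* is $\sum_{j\ge0}\Gamma_j$. The *number of iterations* at tolerance $\nu\in(0,1)$ is $\min\{j:\Gamma_j\le\nu\}$.

Costs may be unbounded, and a learner cannot anticipate very rare instances. In the spirit of Kleinberg, Leyton-Brown and Lucier (2017), we measure relative error and set aside a fraction $\delta$ of the outcomes. For a random variable $Y\ge0$, let
$$\mathbf E_\delta[Y]=\int_0^\infty\big(\Pr[Y>u]-\delta\big)_+\,du .$$
If an event $G$ has probability at least $1-\delta$, then $\mathbf E_\delta[Y]\le\mathbf E[Y\mathbf 1_G]$.

**Definition 1 (Relative $(\epsilon,\delta)$-learning).** A learning algorithm $L$ $(\epsilon,\delta)$-learns $\mathcal A$ under the cost $c$ from $m$ samples if, for every $\mathcal D$,
$$\mathbf E_\delta\big[c(L(x_1,\dots,x_m),x)\big]\le(1+\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\inf_{\mathsf a\in\mathcal A}\mathbf E[c(\mathsf a,x)].$$
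Here $x_1,\dots,x_m,x$ are independent draws from $\mathcal D$. The *learning complexity* is the least such $m$.

The pseudo-dimension of $\mathcal A$ is the VC dimension of the sets $\{(x,u):c(\mathsf a,x)>u\}$, $\mathsf a\in\mathcal A$. We need two standard facts about it.

**Theorem 1 (Goldberg and Jerrum 1995; Anthony and Bartlett 1999, Chapters 5 and 8).**

1. Suppose that "$c(\mathsf a,x)>u$" is a fixed Boolean function of the signs of $q$ polynomials of degree at most $D$ in the $d$ parameters of $\mathsf a$, with coefficients depending on $(x,u)$. Then the pseudo-dimension is $O(d\log(2qD))$.
2. Let the pseudo-dimension be at most $v\ge1$, and let $\epsilon,\delta\in(0,1]$. Given $O\big(\frac{v}{\epsilon\delta}\log\frac2{\epsilon\delta}\big)$ samples, with probability at least $1-\delta$, all $\mathsf a$ and $u$ satisfy
$$\Pr\nolimits_x[c(\mathsf a,x)>u]\le(1+\epsilon)\,\widehat{\Pr}[c(\mathsf a,x)>u]+\delta ,$$
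where $\widehat\Pr$ is the empirical frequency.

The lower bound requires that the parameters are not concentrated on a few rows.

**Definition 2 (Degree of a family).** Let $F_1,\dots,F_d$ be a Frobenius-orthonormal basis of $\mathcal P$. The *degree* of $\mathcal P$ is $\sigma=\max\{1,\|\sum_iF_i^2\|\}$.

The degree does not depend on the basis and can only decrease on a subspace. A *sparsity pattern* is the family of all symmetric matrices supported on a fixed set of entries containing the diagonal. If its fullest row has $w$ entries, then $\sigma=(w+1)/2$. Every family satisfies $d/N\le\sigma\le N$. For dense, diagonal and banded matrices, $d/\sigma$ is of order $N$.

## 3 Learning complexity of gradient descent algorithm

### 3.1 The primal integral in closed form

Given $P\succ0$ and a constant conjugate parameter $\eta\in(-1,1)$, the algorithm is:

1. Set $z_{-1}=z_0=0$.
2. For $j\ge0$, set $z_{j+1}=z_j-P\nabla f(z_j)+\eta(z_j-z_{j-1})$.

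Plain GD is the case $\eta=0$. If $PA$ has an eigenvalue above $2(1+\eta)$, the iteration is unstable and we charge infinite cost. For Gaussian $b$, this is almost surely the true cost.

**Lemma 1 (Closed form).** Let $R=\frac{P}{2(1-\eta)}$, $s=\frac{1+\eta}{1-\eta}$ and $e=z^*/\|z^*\|_A$. The primal integral satisfies
$$4c(R,s)=e^\top R^{-1}e+\sup_y\big\{2s\,y^\top e-s\,y^\top A^{-1}y+y^\top Ry\big\}.\tag{1}$$
It is convex and lower semicontinuous in $(R,s)$. Moreover, for $\omega\ge1$,
$$R/\omega\preceq R'\preceq R,\quad s\le s'\le\omega s\quad\Longrightarrow\quad c(R',s')\le\omega\,c(R,s).\tag{2}$$

For $\eta=0$, the partial fraction behind (1) is the one used by Xiao, Boyd and Kim (2007) for consensus problems.

### 3.2 Learning complexity under the primal integral

Property (2) says that it is enough to locate a good preconditioner up to a spectral factor close to one. This takes far fewer samples than estimating its entries.

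**Theorem 2 (Generalization guarantee for GD).** Let $\mathcal P$ be any family and let $\epsilon,\delta\in(0,1]$. Under the primal integral, GD can be $(\epsilon,\delta)$-learned from $\lceil1800(N+1)/(\epsilon^2\delta)\rceil$ samples. The same holds when $\eta$ is learned together with $P$.

The proof follows the stability method of Bousquet and Elisseeff (2002), with a determinant as the regularizer.

## 4 Learning complexity of conjugate gradient algorithm

Given $P\succ0$, the preconditioned CG algorithm is:

1. Set $z_0=0$ and $v_0=Pb$.
2. Until $z_j=z^*$, set $z_{j+1}=z_j+\rho_jv_j$ by exact line search. Then set $v_{j+1}=-P\nabla f(z_{j+1})+\eta_jv_j$, where $\eta_j$ makes $v_{j+1}^\top Av_j=0$.

We use only the classical fact that $z_j$ minimizes $f$ over the span of $Pb,(PA)Pb,\dots,(PA)^{j-1}Pb$. In particular, $\Gamma_j$ is nonincreasing, and
$$\Gamma_j\le\max_{\lambda\in\operatorname{spec}(PA)}p(\lambda)^2\qquad\text{whenever }\deg p\le j\text{ and }p(0)=1.\tag{3}$$

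The lower bound has two parts. We first build a spectrum that is as hard as its condition number allows, but becomes easy if a few very narrow clusters are collapsed to points. We then show that one element of $\mathcal P$ can collapse these clusters for about $d/\kappa^2$ independent random rotations at once. A learner that has seen few of the rotations knows nothing about the others.

### 4.1 A hard spectrum made of narrow clusters

Let $T_a$ be the Chebyshev polynomial of degree $a$. Fix an integer $n\ge4$ and $\xi\in(0,1)$, and put $K=2^n$ and $a=\lceil3n\ln(2/\xi)\rceil$. Let $I_0=[0,1]$ and $I_l=[2^{l-1},2^l]$ for $1\le l\le n$. Let $\phi_l$ map $I_l$ affinely onto $[-1,1]$. The set
$$S=\bigcup_{l=0}^n\big\{x\in I_l:|T_a(\phi_l(x))|\le\xi\big\}$$
consists of $J=(n+1)a$ short intervals, one around each zero of each $T_a\circ\phi_l$. Near the origin, it controls polynomials about as well as all of $[0,K]$ does.

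**Lemma 2 (Polynomials bounded on clusters).** Every polynomial $p$ of degree at most $t$ satisfies
$$\max_{x\in\mathbb C,\,|x|\le2}|p(x)|\le e^{25t/\sqrt K}\max_S|p|.$$

The difference between points and narrow intervals is known from the analysis of CG in finite precision (Greenbaum 1989). Musco, Musco and Sidford (2018) used clusters on dyadic scales to force degree of order $\kappa^{1/5}$. Lemma 2 reaches the full order $\sqrt\kappa$.

**Assumption 1.** The dimension $N$ exceeds a sufficiently large absolute constant, and
$$1000\ln^2N\le\kappa\le\frac{(d/\sigma)^{1/4}}{\ln N}.$$

This assumption is in force through Theorem 3. It implies $\kappa\le N^{1/4}$. Set
$$r=\lceil\ln N\rceil,\qquad t=\lfloor\sqrt\kappa/300\rfloor,\qquad\xi=N^{-8},\qquad M=\lfloor d/(2\kappa^2)\rfloor.$$
Let $K$ be the largest power of two with $60r^2K\le\kappa$. Then $K\ge16$, $25t\le r\sqrt K$, and $J=O(\log N\log^2\kappa)$.

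Choose $x_0,\dots,x_t\in S$ maximizing $\prod_{i<j}|x_i-x_j|$. Let $B$ be the diagonal $N\times N$ matrix with the following eigenvalues.

- **Outliers.** Each number $30r^2(1+x_i)$ has multiplicity $10(t+r)$. The outliers fill the first $k=10(t+1)(t+r)$ coordinates, and $k\le\kappa/70$.
- **Bulk.** The other coordinates are shared as equally as possible among $\lambda_1,\dots,\lambda_r$. These are the $r$ extreme points of $T_{r-1}$ on $[-1,1]$, mapped affinely to $[1,r^2]$.

Thus $I\preceq B\preceq\kappa I$. We call *centers* the $J$ images of the zeros of the $T_a\circ\phi_l$ under $x\mapsto30r^2(1+x)$.

The outliers carry a vanishing share of the initial error. They nevertheless prevent a polynomial of degree $t$ from reducing the total error by more than a constant factor.

**Lemma 3 (Stagnation).** If $p$ is a real polynomial with $\deg p\le t$ and $p(0)=1$, then
$$\operatorname{tr}\big(B^{-1}p(B)^2\big)\ge2^{-9}\operatorname{tr}B^{-1}.$$

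**Definition 3 ($t$-step solver).** A $t$-step solver chooses vectors $v_1,\dots,v_t$, where $v_j$ may depend on $b,Av_1,\dots,Av_{j-1}$ and on internal randomness. Its iterates lie in their span.

The first $t$ iterations of CG with any fixed preconditioner form a $t$-step solver. So does any algorithm that returns a vector after $t-1$ products with $A$.

**Lemma 4 (A fresh rotation is hard).** Let $A=OBO^\top$ with $O$ Haar orthogonal, and let $b$ be an independent standard Gaussian vector. For any $t$-step solver, with probability at least $0.99$, every $z\in\operatorname{span}(v_1,\dots,v_t)$ satisfies $\|z-z^*\|_A^2\ge2^{-11}\|z^*\|_A^2$.

The reduction from adaptive algorithms to polynomials follows Chewi et al. (2024); see also Dereziński, Epperly and Meyer (2026) and Shamir (2026). We include a proof of the form we need.

### 4.2 One preconditioner for many rotations

Let $O_1,\dots,O_M$ be independent Haar orthogonal matrices. Put $A_i=O_iBO_i^\top$, and let $U_i$ consist of the first $k$ columns of $O_i$. The next lemma lets us prescribe the compressions of one element of $\mathcal P$ to all $M$ outlier spaces.

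**Lemma 5 (Simultaneous interpolation).** With probability at least $0.99$, there are linear maps $\mathcal R_1,\dots,\mathcal R_M$ from the symmetric $k\times k$ matrices to $\mathcal P$ such that, for all $E$,
$$U_i^\top\mathcal R_i(E)U_i=E,\qquad U_j^\top\mathcal R_i(E)U_j=0\ \ (j\ne i),\qquad\|\mathcal R_i(E)\|\le N\|E\|.$$

For $k=1$ and the dense family, these are the linear equations of ellipsoid fitting (Saunderson, Parrilo and Willsky 2013).

Interpolation collapses the clusters only to first order. This is not enough, because Lemma 2 shows that even narrower clusters remain hard. A fixed point argument collapses them exactly.

**Lemma 6 (Exact collapse).** On the event of Lemma 5, there is $P^*\in\mathcal P$ with $\|P^*-I\|\le N^{-5}$ such that, for every $i$, each eigenvalue of $P^*A_i$ is a center or lies in $[1/2,2r^2]$. Consequently, CG with $P^*$ satisfies
$$\Gamma_{J+j}\le4e^{-2j/r}\qquad(j\ge0)\tag{4}$$
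on every $A_i$ and every right-hand side.

### 4.3 Lower and upper bounds

We can now state the main result.

**Theorem 3 (Lower bound for CG).** Under Assumption 1, let $L$ be any learning algorithm that maps $m\le d/(100\kappa^2)$ samples to a $t$-step solver, where $t=\lfloor\sqrt\kappa/300\rfloor$. There is a distribution $\mathcal D$ with the following properties.

1. The matrix satisfies $I\preceq A\preceq\kappa I$, and $b$ is standard Gaussian and independent of $A$.
2. One preconditioner $P^*\in\mathcal P$ satisfies (4) on every instance. Its primal integral is $O(\log N\log^2\kappa)$, and its number of iterations is $O\big(\log N\,(\log^2\kappa+\log(1/\nu))\big)$.
3. With probability at least $0.9$ over the samples and a fresh instance, every iterate of the learned solver has relative gap at least $2^{-11}$.

The order $\sqrt\kappa$ cannot be increased, since CG with $P=I$ reaches any constant accuracy in $O(\sqrt\kappa)$ iterations. As an example, take the dense family and $\kappa=N^\alpha$ with $0<\alpha<1/4$. A sample of order $N^{2-2\alpha}$ then leaves $\Omega(N^{\alpha/2})$ iterations, against an optimum of $O(\log^3N)$. The optimal preconditioner leaves the condition number essentially unchanged, so that surrogate does not reveal its advantage.

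The theorem does not depend on our choice of learning criterion. By Markov's inequality, with probability at least $0.8$ over the samples, the learned solver is slow on half of the instances. This gives the same lower bound for the additive criterion of Gupta and Roughgarden. The gap also holds for $\sum_j\sqrt{\Gamma_j}$, which is the cost of Jiao, Liu and Chen with relative distances measured in the energy norm.

The matching upper bound needs no assumption on the family.

**Theorem 4 (Generalization guarantee for CG).** Let $N\ge2$ and $\epsilon,\delta\in(0,1]$. Under either cost, CG has pseudo-dimension $O(d\log N)$. It can be $(\epsilon,\delta)$-learned from $O\big(\frac{d\log N}{\epsilon\delta}\log\frac2{\epsilon\delta}\big)$ samples.

**Corollary 1 (Learning complexity of CG).** Suppose that $\mathcal P$ is a sparsity pattern or that $d/\sigma\ge\ln^{17}N$. The latter holds whenever $d\ge N\ln^{17}N$. Fix any $\epsilon>0$, however large, together with $\delta\in(0,1/2]$ and $\nu\in(0,2^{-11})$. Under either cost, the learning complexity of CG is $\tilde\Theta(d)$, where $\tilde\Theta$ hides powers of $\log N$.

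For dense preconditioners and the primal integral, CG thus needs $\tilde\Theta(N^2)$ samples, while GD and the constant-coefficient method need $O(N)$.

## 5 Conclusion

Learning a preconditioner for CG takes one sample per parameter, up to logarithmic factors. Freezing the coefficients of CG changes the statistical problem, because at most a linear number of samples in the dimension is then needed. The difference comes from the ability of CG to exploit repeated eigenvalues.

Three questions remain open. The lower bound loses a factor $\kappa^2$, and we do not know the exact trade-off between samples and iterations when $\kappa$ is a power of $N$. The bound does not cover preconditioners computed from the entries of the test matrix. Finally, it uses exact arithmetic, and the answer at a fixed machine precision may be different.

## Appendix

### A Notation Table

| Symbol | Meaning |
|---|---|
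| $N$, $\kappa$ | Dimension and bound on the condition number |
| $\mathcal P$, $d$, $\sigma$ | Family of preconditioners, its dimension and its degree |
| $\Gamma_j$ | Relative gap after $j$ iterations |
| $t$ | Number of steps during which the learned solver stagnates |
| $S$, $J$, $\xi$ | Cluster set, number of clusters and width parameter |
| $B$, $k$, $r$ | Hard matrix, dimension of its outlier space and number of bulk eigenvalues |
| $M$ | Number of rotations |

### B Proof of Lemma 1

Expand $A^{1/2}(z_j-z^*)$ in an eigenbasis of $A^{1/2}PA^{1/2}$. The coordinate with eigenvalue $x>0$ equals its initial value times $p_j$, where
$$p_{-1}=p_0=1,\qquad p_{j+1}=up_j-\eta p_{j-1},\qquad u=1+\eta-x.$$
The sequence decays geometrically if $x<2(1+\eta)$, and does not tend to zero otherwise.

In the first case, let $Q=\sum_{j\ge0}p_j^2$ and $Q'=\sum_{j\ge0}p_jp_{j-1}$. Summing the recursion multiplied by $p_j$, and summing its square, gives
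$$Q'-1=uQ-\eta Q',\qquad Q-1=u^2Q-2u\eta Q'+\eta^2(Q+1).$$
With $\varrho=x/(2(1-\eta))$, the solution is
$$Q=\frac{(1+\eta)(1-\eta)^2+2\eta x}{(1-\eta)\,x\,(2+2\eta-x)}=\frac14\Big(\frac1\varrho+\frac{s^2}{s-\varrho}\Big).$$

Let $w$ be the corresponding coordinate of $A^{1/2}e$. For $\varrho<s$,
$$\frac{s^2w^2}{s-\varrho}=\sup_y\{2swy-(s-\varrho)y^2\}.$$
The supremum is infinite exactly when $\varrho>s$, or when $\varrho=s$ and $w\ne0$. These are the cases of infinite cost. Summing over the coordinates gives (1).

The first term of (1) is convex, continuous and decreasing in $R$. The second term $\psi(R,s)$ is a supremum of linear functions. It is therefore convex, lower semicontinuous and positively homogeneous. It is also nonnegative and increasing in $R$. Under the hypothesis of (2), we have $R'^{-1}\preceq\omega R^{-1}$ and
$$\psi(R',s')=\frac{s'}s\,\psi\Big(\frac s{s'}R',s\Big)\le\omega\,\psi(R,s).\qquad\square$$

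### C Proof of Theorem 2

Write $X=\operatorname{diag}(R,s)$, a matrix of order $n=N+1$. For plain GD, fix $s=1$, delete the last coordinate throughout, and take $n=N$. Let $\mathcal K$ be the cone of such $X\succ0$ with $R\in\mathcal P$. Put $\alpha=\epsilon/10$ and $\lambda=\alpha/n$.

**The learner.** Minimize $\sum_ic(X,x_i)/\det(X)^\lambda$ over $\mathcal K$, and output $\big(R/(1+\alpha),\,s/(1-\alpha)\big)$.

A minimizer exists. The objective is finite for $s=1$ and small $R$. Wherever it is finite, (1) gives $R\preceq sA^{-1}$ and $4c\ge s+1/s$ for each sample. On a sublevel set, $s$ therefore stays in a compact subset of $(0,\infty)$, $R$ is bounded, and $\det X$ is bounded below.

For a symmetric $\Delta$ with eigenvalues $\delta_j$, let $\varphi(\tau)=\det(I+\tau\Delta)^\lambda$ and $a_j=\delta_j/(1+\tau\delta_j)$. Then
$$\varphi''=\varphi\Big(\lambda^2\big(\textstyle\sum_ja_j\big)^2-\lambda\sum_ja_j^2\Big)\le-\lambda(1-\alpha)\,\varphi\sum_ja_j^2 .$$
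So $\det^\lambda$ is strictly concave, and the minimizer is unique. If $\|\Delta\|_F=\alpha\le0.1$, then $\varphi\ge0.9$ and $\sum_ja_j^2\ge\alpha^2/1.21$ for $\tau\in[0,1]$. Hence
$$\det(I+\Delta)^\lambda\le1+\lambda\operatorname{tr}\Delta-\lambda\alpha^2/3.\tag{5}$$

**Optimality conditions.** Fix $m+1$ instances with minimizer $X$. Let $c_i=c(X,x_i)$ and $C=\sum_ic_i$. Use the coordinates $Y=X^{1/2}(I+\Delta)X^{1/2}$, and let $\mathcal L$ be the linear space of those $\Delta$ for which $Y\in\operatorname{span}\mathcal K$.

The point $\Delta=0$ minimizes the convex function $\sum_ic(Y,x_i)-C\det(I+\Delta)^\lambda$ on $\mathcal L$. All the costs are continuous at a common point of $\mathcal K$, so the sum rule for subdifferentials applies. It gives subgradients $g_i=\operatorname{diag}(G_i,h_i)$ of the costs, valid for all block-diagonal $\Delta$, such that
$$\sum_i\langle g_i,\Delta\rangle=\lambda C\operatorname{tr}\Delta\qquad(\Delta\in\mathcal L).\tag{6}$$
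Since $\Delta\succ-I$, every $Y\in\mathcal K$ satisfies
$$\sum_ic(Y,x_i)\ge C+\lambda C\operatorname{tr}\Delta\ge(1-\alpha)C.\tag{7}$$

Apply (2) to $\Delta=\operatorname{diag}(-\tau\Pi,0)$, with $\Pi$ a projector, and to $\Delta=\operatorname{diag}(0,\tau)$. Letting $\tau\downarrow0$ shows that the negative part of $G_i$ has trace at most $c_i$, and that $h_i\le c_i$. By (6), $\sum_i\operatorname{tr}G_i=\lambda NC$ and $\sum_ih_i=\lambda C$. The Frobenius norm is at most the trace norm, so
$$\sum_i\|g_i\|_F\le(2C+\lambda NC)+2C\le5C.$$

**Stability.** Let $\Delta_i$ represent the minimizer without instance $i$. Call $i$ *bad* if $\|\Delta_i\|_F>\alpha$. The set of $\Delta\in\mathcal L$ with
$$\sum_{j\ne i}c(Y,x_j)\le(C-c_i)\det(I+\Delta)^\lambda$$
is convex and contains both $0$ and $\Delta_i$. For bad $i$, it thus contains a $\Delta$ with $\|\Delta\|_F=\alpha$. By (5) and (6),
$$\lambda C\operatorname{tr}\Delta-\alpha\|g_i\|_F\le(C-c_i)\big(\lambda\operatorname{tr}\Delta-\lambda\alpha^2/3\big).$$
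Using $|\operatorname{tr}\Delta|\le\alpha\sqrt n$, we obtain $\lambda\alpha C/3\le\|g_i\|_F+c_i$. The right sides sum to at most $6C$. So at most $18/(\lambda\alpha)=1800n/\epsilon^2$ indices are bad.

Now draw the $m+1$ instances from $\mathcal D$ and regard the last as the test instance. By exchangeability, it is bad with probability at most $\delta$. Otherwise the learner's minimizer lies between $(1-\alpha)X$ and $(1+\alpha)X$, and (2) bounds the test cost of the output by $\frac{1+\alpha}{1-\alpha}c_{m+1}$. Exchangeability and (7) give $\mathbf E[c_{m+1}]\le\mathrm{OPT}/(1-\alpha)$. Finally, $(1+\alpha)/(1-\alpha)^2\le1+\epsilon$. $\square$

### D Proof of Lemma 2

Normalize $\max_S|p|=1$. The function $u=\max(0,\ln|p|)$ is continuous and subharmonic on $\mathbb C$, and vanishes on $S$.

Let $g$ be the Green function of $[-1,1]$, given by $g(\cos\zeta)=|\operatorname{Im}\zeta|$. It is continuous, vanishes on $[-1,1]$, is harmonic elsewhere, and satisfies $g(T_a(w))=a\,g(w)$. Its sublevel sets are ellipses centered at $0$, so $g(w/\xi)\ge g(w)$. Put $g_K(x)=g(1-2x/K)$. Writing $x=K\sin^2\zeta$ gives
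$$g_K(x)=2|\operatorname{Im}\zeta|\le2|\sin\zeta|=2\sqrt{|x|/K}.$$

**A global bound.** Let
$$\gamma=\frac12-\frac1n,\qquad\tau=\max_{0\le x\le K}\frac{u(x)}{1+x^\gamma}.$$
The Bernstein–Walsh inequality (Ransford 1995) states that $u\le t\,g_K+\max_{[0,K]}u$ on $\mathbb C$. Hence $u-t\,g_K$ is bounded above, and is at most $\tau(1+x^\gamma)$ for all real $x\ge0$.

On $\mathbb C\setminus[0,\infty)$, the function $u-t\,g_K$ is subharmonic. On the same domain,
$$\tau\Big(1+\frac{\operatorname{Re}\,(-x)^\gamma}{\cos\pi\gamma}\Big)$$
is harmonic and nonnegative, with boundary values $\tau(1+x^\gamma)$. By the extended maximum principle for subharmonic functions bounded above, it dominates $u-t\,g_K$.

We have $\cos\pi\gamma=\sin(\pi/n)\ge2/n$. For $|x|\le2K$, we also have $|x|^{1/2}\le2.5\,|x|^\gamma$. Therefore
$$u(x)\le\theta\,(1+|x|^\gamma)\quad\text{for }|x|\le2K,\qquad\text{where }\theta=\frac{5t}{\sqrt K}+\frac{n\tau}2.\tag{8}$$

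**A local bound.** Fix $l$. The ellipse $\mathcal E=\{x:g(\phi_l(x))\le1\}$ lies in the disc $|x|\le2^{l+1}$. By (8), $u\le V:=\theta(1+2^{(l+1)\gamma})$ on $\mathcal E$.

The function
$$G(x)=\frac1a\,g\big(T_a(\phi_l(x))/\xi\big)$$
is continuous, nonnegative and harmonic off $S\cap I_l$. It satisfies $G\ge g\circ\phi_l=1$ on $\partial\mathcal E$. Since $u=0$ on $S$, the maximum principle gives $u\le VG$ on $\mathcal E$.

For $x\in I_l$, we have $G(x)\le\ln(2/\xi)/a\le1/(3n)$ and $V\le3\theta(1+x^\gamma)$. As $l$ was arbitrary, $\tau\le\theta/n$. The definition of $\theta$ then yields $\theta\le10t/\sqrt K$. For $|x|\le2$, (8) now gives $u(x)\le25t/\sqrt K$. $\square$

### E Proof of Lemma 3

Let $W=\sum_{i=1}^r1/\lambda_i$, so that $1\le W\le r$. Put $w_i=1/(\lambda_iW)$ and $\|p\|_w^2=\sum_iw_ip(\lambda_i)^2$. Let $p_{\max}$ be the maximum of $|p|$ on the outliers.

**The bulk controls low degrees.** Let $\ell_i$ be the Lagrange polynomials of $\lambda_1,\dots,\lambda_r$. The signs of the $\ell_i(0)$ alternate, so
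$$\sum_i|\ell_i(0)|=T_{r-1}\Big(\frac{r^2+1}{r^2-1}\Big)=\cosh\Big((r-1)\ln\frac{r+1}{r-1}\Big)\le\cosh2<4.$$
The barycentric weights of Chebyshev extreme points have equal modulus, except that the two end weights are halved (Trefethen 2013, Chapter 5). So $|\ell_i(0)|$ is proportional to $1/\lambda_i$ up to this halving, and $|\ell_i(0)|\le8w_i$. Hence
$$|q(0)|\le8\|q\|_w\qquad\text{whenever }\deg q<r.\tag{9}$$

**The outliers control high degrees.** By the extremal choice of $x_0,\dots,x_t$, their Lagrange polynomials are bounded by $1$ on $S$. So $|p|\le(t+1)p_{\max}$ on $30r^2(1+S)$. Lemma 2 and $25t\le r\sqrt K$ give
$$|p(\lambda)|\le e^r(t+1)p_{\max}\qquad\text{for complex }|\lambda|\le30r^2.$$
Let $q$ be the Taylor polynomial of $p$ at $0$ of degree $r-1$. By Cauchy's estimates, on $[0,r^2]$,
$$|p-q|\le2\,(e/30)^r(t+1)p_{\max}\le p_{\max}/N.$$
Now (9) gives $1=q(0)\le8(\|p\|_w+p_{\max}/N)$. Therefore $\|p\|_w^2+p_{\max}^2/N^2\ge1/128$.

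Each bulk multiplicity lies between $N/(2r)$ and $N/r$. Using $\kappa\le N$ and $W\le r$,
$$\operatorname{tr}\big(B^{-1}p(B)^2\big)\ge\frac{NW}{2r}\|p\|_w^2+\frac{p_{\max}^2}\kappa\ge\frac{NW}{2r}\Big(\|p\|_w^2+\frac{p_{\max}^2}{N^2}\Big)\ge\frac{NW}{256\,r}.$$
On the other hand, $\operatorname{tr}B^{-1}\le NW/r+k/(30r^2)\le2NW/r$. $\square$

### F Proof of Lemma 4

Condition on the solver's randomness. The vector $g_0=O^\top b$ is standard Gaussian and independent of $O$. We reveal $g_0$, and then reveal $O$ on a growing sequence of subspaces $\mathcal V_j$, starting from $\mathcal V_1=\operatorname{span}(g_0)$. At each stage, $O$ is conditionally uniform among the orthogonal matrices that agree with what has been revealed.

Suppose that $O$ is known on $\mathcal V_j$ and that $v_j$ is determined. Choose a unit vector $w\perp O\mathcal V_j$ with $v_j\in O\mathcal V_j+\mathbb Rw$. Reveal $O^\top w$, which is uniform on the unit sphere of $\mathcal V_j^\perp$. Put
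$$\mathcal V_j'=\mathcal V_j+\mathbb R\,O^\top w,\qquad\mathcal V_{j+1}=\mathcal V_j'+B\mathcal V_j',$$
and reveal $O$ on $\mathcal V_{j+1}$. Then $O^\top v_j\in\mathcal V_j'$, so $Av_j=OBO^\top v_j$ is known and $v_{j+1}$ is determined. The vector $w$ always exists, because the projection of $\mathcal V_j$ to each eigenspace of $B$ has dimension at most $j\le t$.

The joint law of $g_0$ and these subspaces is unchanged if we instead set $\mathcal V_j'=\mathcal V_j+\mathbb Rg_j$, with independent standard Gaussian vectors $g_1,\dots,g_t$. Let $\Pi_\lambda$ project onto the eigenspace of $\lambda$, whose dimension is $N_\lambda\ge10(t+r)$. Put
$$\mathcal G_\lambda=\operatorname{span}(\Pi_\lambda g_1,\dots,\Pi_\lambda g_t),\qquad\mathcal G=\bigoplus_\lambda\mathcal G_\lambda.$$
The space $\mathcal G$ is invariant under $B$. By induction,
$$\mathcal V_t'\subseteq\operatorname{span}(g_0,Bg_0,\dots,B^{t-1}g_0)+\mathcal G.$$

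Every $z$ in the span of the $v_j$ therefore satisfies $O^\top(z^*-z)=B^{-1}(p(B)g_0+g)$, for some $g\in\mathcal G$ and some $p$ with $\deg p\le t$ and $p(0)=1$. Hence
$$\|z-z^*\|_A^2\ge\sum_\lambda\lambda^{-1}p(\lambda)^2\operatorname{dist}(\Pi_\lambda g_0,\mathcal G_\lambda)^2,\qquad\|z^*\|_A^2=\sum_\lambda\lambda^{-1}\|\Pi_\lambda g_0\|^2.$$

The squared distance is a $\chi^2$ variable with $N_\lambda-t\ge0.9N_\lambda$ degrees of freedom, and $\|\Pi_\lambda g_0\|^2$ is one with $N_\lambda$ degrees of freedom. Outside an event of probability $e^{-\Omega(t+r)}$, the first is at least $N_\lambda/2$ and the second is at most $2N_\lambda$. There are $t+r+1$ distinct eigenvalues, so for large $N$ all these bounds hold with probability at least $0.99$. This event does not depend on $p$. On it, Lemma 3 bounds the ratio below by $2^{-9}/4$. $\square$

### G Proof of Lemma 5

Fix $i$ and condition on the other rotations. Let
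$$\mathcal Q=\{\Delta\in\mathcal P:\operatorname{tr}\Delta=0,\ U_j^\top\Delta U_j=0\text{ for all }j\ne i\}.$$
Its dimension satisfies $q\ge d-Mk^2\ge d/2$. Let $F_1,\dots,F_q$ be an orthonormal basis of $\mathcal Q$. Realize $U_i=G(G^\top G)^{-1/2}$, where the columns $g_1,\dots,g_k$ of $G$ are independent standard Gaussian vectors. For indices in $\{1,\dots,k\}$, define
$$Y_{\alpha\beta\alpha'\beta'}=\sum_{l=1}^q(g_\alpha^\top F_lg_\beta)(g_{\alpha'}^\top F_lg_{\beta'}).$$
The $F_l$ are traceless, so this has mean $q(\delta_{\alpha\alpha'}\delta_{\beta\beta'}+\delta_{\alpha\beta'}\delta_{\beta\alpha'})$.

**Variance.** Expand $\mathbf E[Y^2]$ by Wick's formula over the $105$ pairings of eight Gaussian vectors. The pairings that do not link the two copies of $Y$ give the squared mean. A pairing that produces a factor $\operatorname{tr}F_l$ gives zero. Every other pairing gives zero or one of
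$$\sum_{l,l'}\operatorname{tr}(F_lF_{l'})^2,\qquad\sum_{l,l'}\operatorname{tr}(F_l^2F_{l'}^2),\qquad\sum_{l,l'}\operatorname{tr}(F_lF_{l'}F_lF_{l'}).$$
The first sum equals $q$. The second equals $\operatorname{tr}\big((\sum_lF_l^2)^2\big)\le\sigma q$. The third is bounded in modulus by the second, by Cauchy–Schwarz. So $\operatorname{Var}Y\le105\,\sigma q$.

**Concentration.** Gaussian hypercontractivity (Janson 1997, Chapter 5) states that $\|Z\|_{L^w}\le(w-1)^2\|Z\|_{L^2}$ for $w\ge2$ and every Gaussian polynomial $Z$ of degree at most four. Taking $w=4\ln N$ and applying Markov's inequality gives
$$\Pr\Big[|Y-\mathbf EY|>450\sqrt{\sigma q}\,\ln^2N\Big]\le N^{-4}.$$
Also, $\|G\|_F^2\le2Nk$ except with probability $e^{-Nk/8}$. Since $Mk^4\le N^3$, all these bounds hold for all $i$ with probability at least $0.99$.

**Inversion.** On this event, every symmetric $E$ satisfies
$$\sum_l\langle G^\top F_lG,E\rangle^2\ge\big(2q-450\,k^2\sqrt{\sigma q}\,\ln^2N\big)\|E\|_F^2\ge q\|E\|_F^2.$$
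The last step uses $k\le\kappa/70$ and Assumption 1. So the map $\Delta\mapsto G^\top\Delta G$ on $\mathcal Q$ has a linear right inverse of norm at most $q^{-1/2}$, with respect to the Frobenius norms.

Let $\mathcal R_i(E)$ be this inverse applied to $(G^\top G)^{1/2}E(G^\top G)^{1/2}$. It has the required compressions, and
$$\|\mathcal R_i(E)\|\le q^{-1/2}\|G\|_F^2\|E\|\le N\|E\|,$$
because $\sqrt q\ge2k$. $\square$

### H Proof of Lemma 6

**Separation of the clusters.** Let $h_l$ be half the length of $I_l$. For $x\in I_l$, we have $1/6\le h_l/(1+x)\le1/2$. The identity $T_a(\cos\vartheta)=\cos a\vartheta$ shows that each point of $S\cap I_l$ is within $\xi h_l$ of a zero of $T_a\circ\phi_l$. It also shows that these zeros are at least $h_l/a^2$ from each other and from the ends of $I_l$.

Hence each outlier $\lambda$ has its own center $\mu$ with $|1-\mu/\lambda|\le\xi$, and distinct centers differ by a factor of at least $1+1/(6a^2)$. Every center is at least $30$ times every bulk eigenvalue. Since $a=O(\log^2N)$, every other pair of a center $\mu$ and an eigenvalue $\lambda$ of $B$ satisfies $|1-\mu/\lambda|\ge2/N$.

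**The fixed point.** Let $k_\mu$ be the total multiplicity of the outliers with center $\mu$, and ignore centers with $k_\mu=0$. The unknowns are symmetric $k_\mu\times k_\mu$ matrices $E_{i,\mu}$ with $\|E_{i,\mu}\|\le2\xi$. They range over a compact convex set. Let $E_i$ be the block-diagonal matrix with blocks $E_{i,\mu}$, and put
$$\Delta=\sum_{i=1}^M\mathcal R_i(E_i)\in\mathcal P,\qquad\text{so that}\quad\|\Delta\|\le2MN\xi\le N^{-5}.$$

Fix $i$ and $\mu$. Let $V$ consist of the columns of $O_i$ that belong to the outliers with center $\mu$, and let $V_\perp$ consist of the other columns. By Lemma 5, $V^\top\Delta V=E_{i,\mu}$.

Put $\Theta=I-\mu A_i^{-1}$. Then $V_\perp^\top\Theta V=0$ and $\|V^\top\Theta V\|\le\xi$. By the separation above, $V_\perp^\top(\Theta+\Delta)V_\perp$ has an inverse of norm at most $N$. Define
$$\Phi_{i,\mu}=-V^\top\Theta V+V^\top\Delta V_\perp\big[V_\perp^\top(\Theta+\Delta)V_\perp\big]^{-1}V_\perp^\top\Delta V .$$
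This matrix is symmetric and continuous in the unknowns, and $\|\Phi_{i,\mu}\|\le\xi+N^{-9}\le2\xi$. Brouwer's theorem gives a point at which $E_{i,\mu}=\Phi_{i,\mu}$ for all $i$ and $\mu$. Let $P^*=I+\Delta$ at this point.

**The spectrum.** The equation $E_{i,\mu}=\Phi_{i,\mu}$ says that the Schur complement of the $V_\perp$ block in
$$\Theta+\Delta=P^*-\mu A_i^{-1}$$
vanishes. This matrix thus has a kernel of dimension $k_\mu$, so $\mu$ is an eigenvalue of $P^*A_i$ with multiplicity $k_\mu$. This accounts for $k$ eigenvalues, all at least $30r^2$.

By the Courant–Fischer theorem, the $N-k$ smallest eigenvalues of $P^*A_i$ are within a factor $1\pm N^{-5}$ of the bulk eigenvalues. They lie in $[1/2,2r^2]$, and all $N$ eigenvalues are accounted for.

Finally, apply (3) to the product of $\prod_\mu(1-\lambda/\mu)$ and the degree $j$ Chebyshev polynomial of $[1/2,2r^2]$, normalized to equal $1$ at $0$. The first factor has degree at most $J$, vanishes at the centers, and is bounded by $1$ on the interval. The second is bounded there by
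$$2\Big(\frac{2r-1}{2r+1}\Big)^j\le2e^{-j/r}.$$
This proves (4). $\square$

### I Proof of Theorem 3

Draw $O_1,\dots,O_M$. Let $\mathcal D_O$ pick a uniform index $i$ and return $A_i$ with an independent standard Gaussian $b$. Part 1 always holds. On the event of Lemma 5, part 2 follows from (4) and $\Gamma_j\le1$.

Now average over the rotations, the samples and the test instance. Since $M\ge d/(4\kappa^2)$, the test index occurs among the training indices with probability at most $m/M\le0.04$. Condition on any choice of indices for which it does not. The test rotation is then Haar distributed and independent of the learned solver, so Lemma 4 applies.

Thus the event of Lemma 5 and the event in part 3 hold together with probability at least $0.94$. Some fixed choice of rotations in the event of Lemma 5 therefore gives part 3 probability at least $0.9$. $\square$

### J Proof of Theorem 4

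Let $e=z^*/\|z^*\|_A$. Then $\Gamma_j$ is the squared $A$-distance from $e$ to the span of $(PA)e,\dots,(PA)^je$. For $j<N$, define the Gram determinants
$$D_j=\det\big(e^\top A(PA)^{i+l}e\big)_{0\le i,l\le j},\qquad D_j'=\det\big(e^\top A(PA)^{i+l}e\big)_{1\le i,l\le j},$$
with $D_0'=1$. These are polynomials of degree at most $N^2$ in the parameters of $P$.

If $D_j\ne0$, then $\Gamma_j=D_j/D_j'$ with $D_j'>0$. If $D_j=0$, the vectors $e,\dots,(PA)^je$ are dependent. Since $PA$ is invertible, $e$ then lies in the span of the others, and $\Gamma_j=0$. Also, $\Gamma_j=0$ for $j\ge N$.

The signs of the $D_j$ identify the last nonzero gap. After clearing denominators in each of the $N$ cases, either cost is compared with a threshold by $O(N)$ polynomial sign conditions of degree $O(N^3)$. Part 1 of Theorem 1 gives pseudo-dimension $O(d\log N)$.

Let $\hat P$ minimize the empirical mean cost within a factor $1+\epsilon/3$. Apply part 2 of Theorem 1 with parameters $\epsilon/3$ and $\delta/2$. Over the samples and the test instance together,
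$$\Pr[c(\hat P,x)>u]\le(1+\epsilon/3)\,\mathbf E\big[\widehat\Pr[c(\hat P,\cdot)>u]\big]+\delta .$$
Subtracting $\delta$ and integrating over $u$ gives
$$\mathbf E_\delta[c(\hat P,x)]\le(1+\epsilon/3)^2\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.\qquad\square$$

### K Proof of Corollary 1

The upper bound is Theorem 4. For the lower bound, suppose first that $d/\sigma\ge\ln^{17}N$. Then $\kappa=\ln^3N$ satisfies Assumption 1 for large $N$.

By Theorem 3, a learner with at most $d/(100\ln^6N)$ samples has
$$\mathbf E_\delta[c]\ge0.4\cdot2^{-11}\,t=\Omega(\log^{3/2}N)$$
under either cost. On the same distribution, $\mathrm{OPT}=O(\log N\,(\log\log N)^2)$. The ratio exceeds $1+\epsilon$ for large $N$.

It remains to treat a sparsity pattern with $d<N\ln^{17}N$. It contains the diagonal family, which has dimension $N$ and degree $1$. Theorem 3 allows the learner to output any solver, and enlarging the family can only lower $\mathrm{OPT}$. So the bound for the diagonal family applies, and more than $N/(100\ln^6N)\ge d/(100\ln^{23}N)$ samples are necessary. $\square$
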